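# Burstiness, Not Delay, Limits Straggler-Agnostic Primal-Dual Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed primal-dual method can avoid waiting for stragglers by applying updates as they arrive. Existing analyses pay for this with a step size that is polynomially small in the delay. We show that on convex problems the delay is the wrong parameter. Call a schedule *$R$-bursty* if each worker reports between $1$ and $R$ times in every time window of a length specific to that worker. Workers of constant speed have $R=1$, however unequal their speeds. With $K$ workers, we prove that a step of order $1/(K\sqrt R)$ converges linearly for any delay. If the delay is at most $T$ rounds, it also suffices to divide the synchronous step by $O(\sqrt R\log^2 (2T))$. A ridge regression example shows that $1/(K\sqrt R)$ is optimal up to a constant for $R\le K^2$. Finally, we remove the dependence on $R$ by taking larger steps after longer waits. The condition number then multiplies the average response time of the workers instead of the largest. The upper bounds hold for block proximal gradient methods on general composite convex problems.

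## I. Introduction

CoCoA+ [2], [3] trains a regularized linear model on data divided among $K$ workers. Each worker solves a local dual subproblem whose damping parameter $\sigma'$ is an inverse step size. The smallest safe value is a data-dependent number $\sigma_0\le K$. If $\kappa$ is the condition number and the slowest worker needs time $\tau$ per round, the total running time is

$$\mathcal T=O\Big(\tau\big(1+\sigma_0\kappa/K\big)\log\tfrac1\varepsilon\Big).\tag{1}$$

A single straggler therefore slows down the whole computation.

Huo and Huang [1] proposed ACPD to avoid this. Its server proceeds after hearing from $B$ workers and hears from everyone once every $T$ rounds. The aim is to keep the convergence rate of CoCoA+ without the waiting. However, their theorem needs an aggregation weight $\gamma=O(1/(\kappa T))$. Analyses of asynchronous block coordinate descent have a similar weakness [4]–[6]. Speeding up some workers increases the delay seen by the others, so it forces a smaller step.

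We determine what not waiting really costs. Table I summarizes the results, and our contributions are as follows.

- In Section IV we prove that $\sigma'=O(\sqrt R\min\{K,\sigma_0\log^2(2T)\})$ is safe. For a general $L$-smooth convex function and workers of constant speed, this allows a step of order $1/(L\log^2(2T))$ in place of the classical $1/(LT)$.
- In Section III we give a local step rule for arbitrary bounded response times. We prove that its running time is $O((\tau+\kappa\bar\tau)\log\frac1\varepsilon)$, where $\bar\tau$ bounds the average response time across workers.
- In Section V we prove that fixed parameters require $\sigma'=\Omega(K\sqrt R)$ when $R\le(K/B)^2$. No fixed tuning of ACPD keeps the synchronous rate on all schedules that its server allows.

We study the straggler side of [1] only. Messages are not sparsified.

**Table I.** Guarantees for smooth losses, without constants and the factor $\log(1/\varepsilon)$.

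| Method | Parameter | Guarantee |
|---|---|---|
| CoCoA+ [3], synchronous | $\sigma'=\sigma_0$ | time $\tau(1+\sigma_0\kappa/K)$ |
| ACPD as analyzed in [1] | $\gamma\lesssim 1/(\kappa T)$ | no better than $\kappa TK/B$ outer iterations |
| Theorem 2 | $\sigma'=\sqrt R\min\{K,\sigma_0\log^2(2T)\}$ | time $\tau(1+\sigma'\kappa/K)$ |
| Theorem 3 | elapsed-time rule | time $\tau+\kappa\bar\tau$ |
| Theorem 4 | any fixed $\gamma$ and $\sigma'\ge\gamma B$ | worst-case time at least $\tau\kappa\sqrt R$ |

## II. Related Work

### A. Distributed Primal-Dual Algorithms

The primal problem and its dual are

$$P(w)=\frac1n\sum_{i=1}^n\phi_i(w^Tx_i)+\frac\lambda2|w|^2,\qquad D(\alpha)=-\frac1n\sum_{i=1}^n\phi_i^*(-\alpha_i)-\frac\lambda2|w(\alpha)|^2 .$$

Here $A=[x_1,\dots,x_n]$, $w(\alpha)=A\alpha/(\lambda n)$ and $|x_i|\le1$. Each $\phi_i$ is convex and $1/\mu$-smooth, and $\kappa=1/(\lambda\mu)$. Worker $k$ owns $n/K$ columns $A_k$ and the corresponding block $\alpha_k$.

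We treat the more general problem

$$\min_\alpha\ F(\alpha)=f(\alpha)+\sum_{k=1}^K\psi_k(\alpha_k),\tag{2}$$

where each block carries a seminorm $\|\cdot\|$. The dual problem is the case $F=-D$, $f=\frac\lambda2|w(\alpha)|^2$ and $\|\delta\|^2=|A_k\delta|^2/(\lambda n^2)$. In this notation, the local subproblem of [1], [3] is

$$\min_\delta\ \langle\nabla_kf(\alpha),\delta\rangle+\psi_k(\alpha_k+\delta)-\psi_k(\alpha_k)+\frac{\sigma'}2\|\delta\|^2.\tag{3}$$

This is a block proximal gradient step of size $1/\sigma'$.

### B. Asynchronous Algorithms

Classical theory allows arbitrary delays under a maximum-norm contraction, such as diagonal dominance. Otherwise it uses steps inversely proportional to the delay [4]. Sun, Hannah and Yin [5] obtain steps of this order when delays depend on the block, as they do here. Wu et al. [6] bound the sum of all steps applied during a delay. These works also cover nonconvex objectives and inconsistent reads. We use convexity and the fact that each block has only one outstanding update. Our condition involves only the steps of the current and next job of each worker.

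Delay-free parameters are known for other methods. DAve-RPG [7] averages contractive maps of the whole primal variable. DEGAS [8] draws blocks at random instead of tying them to workers. Asynchronous SGD has guarantees in terms of the number of workers when all workers sample the same objective [9], [10]. The recent paper [11] obtains such a guarantee under a bound on the sum of the workers' constant steps. In (2), a worker cannot make progress on another worker's block, so these results do not apply. Weights proportional to computation time have been used to correct objective bias in federated learning [12], [13]. We use a related rule for stability.

Three older ideas enter our proofs. Lemma 2 is a relative of Sakai's inequality for quasi-periodic products of projections [14], and its averaging over a base time is standard for parabolic equations. Lemma 3 uses Rademacher–Menshov chaining; compare the logarithmic bound for SOR in [15]. Section V uses the fact that slowly turning projections rotate a vector with little loss of length, which also underlies [16].

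## III. Straggler-Agnostic Primal-Dual Algorithm

### A. Server

**Algorithm 1 (Server).** Send the initial model to all workers, then repeat:

1. Receive updates from a nonempty set $\Phi$ of workers.
2. Add these updates to the model.
3. Send the new model to the workers in $\Phi$.

Each pass is a *round*, and finitely many rounds occur in bounded time. The sets $\Phi$ and the times of the rounds may be adversarial. ACPD with $\gamma=1$ is the case where $|\Phi|=K$ in every $T$-th round and $|\Phi|=B$ otherwise. Its outer iterations are these periods of $T$ rounds.

A *job* $u$ reads the model at time $a_u$, and its update $\Delta_u$ is applied at time $b_u$. It is *in flight* during $[a_u,b_u)$. Its response time is $\ell_u=b_u-a_u$, including any waiting. The same worker's next job $u^+$ starts at $b_u$. The iterate $\alpha(t)$ includes all updates applied up to and including time $t$. We write $T\le\infty$ for a bound on the number of rounds in $(a_u,b_u]$. Logarithms of $2T$ are in base 2.

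**Definition 1.** A schedule is *$R$-bursty* if there are numbers $\tau_1,\dots,\tau_K$ such that every job of worker $k$ has $\ell_u\le\tau_k$, and at most $R$ of its jobs finish in any interval $(s,s+\tau_k]$.

Nothing is assumed about the ratios $\tau_j/\tau_k$. For example, for an integer $R$, it suffices that the response times of worker $k$ lie in $[\tau_k/R,\tau_k]$.

### B. Worker

**Algorithm 2 (Worker $k$).** Repeat:

1. Receive the model.
2. Choose $\sigma'$ by one of two rules.
   - *Fixed rule:* $\sigma'=\sigma'_k$.
   - *Elapsed-time rule:* $\sigma'=\Lambda/\ell$, where $\ell$ is the time between the last two models received. For the first job, use $\ell=\bar\tau$.
3. Compute an approximate solution $\Delta$ of (3) and add it to $\alpha_k$.
4. Send the update. For the dual problem, this is $A_k\Delta/(\lambda n)$.

The parameters $\Lambda$ and $\bar\tau$ are specified in Theorem 3. We write $h_u=1/\sigma'$ for the step of job $u$.

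## IV. Convergence Analysis

Let $V(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and $E(t)=F(\alpha(t))-F^*$.

**Assumption 1.** The function $f$ is convex and differentiable, each $\psi_k$ is proper, closed and convex, and $E(0)<\infty$. For all $x,\delta$ we have $V(x+\delta,x)\le\frac{\sigma_0}2\sum_k\|\delta_k\|^2$. If $\delta$ is supported on block $k$, then $V(x+\delta,x)\le\frac12\|\delta_k\|^2$.

**Assumption 2.** There are $m>0$ and $\varepsilon_0\ge0$ such that, for every $\alpha$, some minimizer $\alpha^*$ satisfies
$$\frac m2\sum_k\|\alpha_k-\alpha_k^*\|^2\le F(\alpha)-F^*+\varepsilon_0 .$$

For the dual problem, $\psi_k$ is $(\mu/n)$-strongly convex and $\|\delta\|^2\le|\delta|^2/(\lambda nK)$. Hence $m=K/\kappa$ and $\varepsilon_0=0$. For $M$-Lipschitz losses, such as the hinge loss, $|\alpha_i|\le M$ on the domain of $F$. Any $\varepsilon_0>0$ then works with $m=\lambda K\varepsilon_0/(2M^2)$.

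**Assumption 3.** Let $-e_u$ be the infimum of (3) for job $u$. The value of (3) at $\Delta_u$ is at most $-\theta e_u$, where $\theta\in(0,1]$.

This is the usual $\Theta$-approximation with $\theta=1-\Theta$. We require it for every job, rather than in expectation.

**Assumption 4.** There are $R\ge1$ and $\nu_1,\dots,\nu_K>0$ with the following properties. Let $\underline h_k$ and $\overline h_k<\infty$ be the infimum and supremum of the steps of worker $k$.

(i) Every job of worker $k$ satisfies $h_{u^+}\ge\nu_k\ell_u$.

(ii) Any consecutive jobs of worker $k$ with total duration $\ell$ satisfy $\sum_u h_{u^+}\le R(\underline h_k+\nu_k\ell)$.

Put $c_u=h_u+h_{u^+}$, and let $c_k(t)$ be this number for the job of worker $k$ in flight at time $t$. Let $\Gamma_1=\sup_t\sum_kc_k(t)$. Let $\Gamma_2$ be the least number such that

$$V(x+\delta,x)\le\frac{\Gamma_2}2\sum_k\frac{\|\delta_k\|^2}{c_k(t)}\quad\text{for all }x,\delta,t.\tag{4}$$

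Jensen's inequality with weights proportional to $c_k(t)$ gives $\Gamma_2\le\Gamma_1$. Define

$$\Gamma=\min\{\Gamma_1,\ 2\Gamma_2\log^2(2T)\},\qquad t_*=\max_k\frac{\overline h_k+1/m}{\nu_k}.$$

Then $\Gamma_2\le\Gamma$, and every job has $\ell_u\le t_*$. Our step size condition is

$$\Gamma\sqrt R\le10^{-5}\,\theta.\tag{5}$$

We now set up the analysis. Define the pseudometrics
$$d_k(x,y)=\sup_{\|\delta\|\le1}\langle\nabla_kf(x)-\nabla_kf(y),\delta\rangle$$
and the local models $\mathcal L_{k,r}(\xi)=\psi_k(\xi)+\langle\nabla_kf(\alpha(r)),\xi\rangle$. By definition,

$$V(y,\alpha(r))=F(y)-F(\alpha(r))+\sum_k\big[\mathcal L_{k,r}(\alpha_k(r))-\mathcal L_{k,r}(y_k)\big].\tag{6}$$

Fix a horizon $t$. The future does not affect $\alpha(t)$, so we may end the run with two *closing rounds*, placed after $t$ and before the next true round. The first applies the $K$ jobs in flight at $t$. The second applies their successors, which keep their original steps. On this finite run, define

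$$p_u=e_u+\frac{\|\Delta_u\|^2}{h_u},\qquad z_u=c_uo_u^2,\qquad g_u=p_u+p_{u^+}+z_u .$$

Here $o_u$ is the $d_k$-diameter of $\{\alpha(r):a_u\le r\le b_u\}$, where $k$ is the worker of $u$. Thus $p_u$ measures progress and $z_u$ measures staleness. The last $K$ jobs are not stale, so we set $z_u=0$ for them; their $g_u$ is never used.

Let $Z(s)=\sum_{b_u>s}z_u$ and $X(s)=\sum_{b_u>s}(2p_u+z_u)$. Both are finite and nonincreasing, and $X(s)\ge\sum_{b_u>s}g_u$.

The next three lemmas assume Assumptions 1–4 and (5). They are proved in the Appendix.

**Lemma 1.** (a) If a round applies the jobs in $\Phi$ and moves $y$ to $y'$, then
$$-\sum_{u\in\Phi}(p_u+z_u)\le F(y')-F(y)\le\sum_{u\in\Phi}\Big(2z_u-\frac\theta4p_u\Big).$$

(b) If job $u$ of worker $k$ is in flight at time $r\le t$, then for all $\zeta$ and all $\eta\ge h_{u^+}$,
$$\mathcal L_{k,r}(\alpha_k(r))-\mathcal L_{k,r}(\zeta)\le\frac{\eta}{h_{u^+}}g_u+\frac{\|\zeta-\alpha_k(r)-\Delta_u\|^2}\eta .$$

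The next lemma is the main step. Adding up the updates in a time interval by the triangle inequality would lose a factor equal to their number. Comparing with a typical time in the interval loses only $\sqrt R$.

**Lemma 2.** Let $0\le a<b\le t$. Let $G(a,b)$ be the sum of $g_u$ over jobs that start or finish in $(a,b]$. There is $r\in[a,b)$ such that
$$\max_{a\le s\le b}V(\alpha(s),\alpha(r))\le8\sqrt R\,G(a,b).$$

**Lemma 3.** For $0\le s\le t$, we have $Z(s)\le\frac\theta{340}X(s-t_*)$.

**Theorem 1.** Under Assumptions 1–4 and (5), for every $t\ge0$,
$$E(t)\le4\cdot2^{-\theta t/(341t_*)}E(0)+2\varepsilon_0 .$$

*Proof.* Sum Lemma 1(a) over the rounds after a time $s\le t$. This gives
$$\frac\theta4\sum_{b_u>s}p_u\le E(s)+2Z(s),\qquad E(t)\le E(s)+2Z(s).$$
The first inequality implies $X(s)\le(8E(s)+17Z(s))/\theta$. By Lemma 3,

$$X(s)\le\frac8\theta E(s)+\frac{X(s-t_*)}{20},\qquad E(t)\le E(s)+\frac{\theta X(s-t_*)}{170}.\tag{7}$$

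Since $X(-t_*)=X(0)$, we obtain $X(0)\le9E(0)/\theta$ and $E(t)\le2E(0)$.

Next we bound $E(r)$ for $r\le t$. Take $y=\alpha^*$ in (6), with $\alpha^*$ from Assumption 2, and use $V\ge0$. Apply Lemma 1(b) with $\zeta=\alpha_k^*$ and $\eta=8(\overline h_k+1/m)$. Assumption 4(i) gives $\eta/h_{u^+}\le8t_*/\ell_u$. The last term in Lemma 1(b) is at most $\frac m4\|\alpha_k^*-\alpha_k(r)\|^2+\frac14g_u$. Therefore
$$E(r)\le\frac{E(r)+\varepsilon_0}2+\sum_{u\text{ in flight at }r}\Big(\frac{8t_*}{\ell_u}+\frac14\Big)g_u .$$
Rearranging, using $\ell_u\le t_*$ and integrating, we get

$$\int_s^t(E(r)-\varepsilon_0)_+\,dr\le17\,t_*X(s).\tag{8}$$

Let $t_1=341t_*/\theta$, and suppose $s+t_1\le t$. By (8), some $s'\in[s+t_*,s+t_1]$ has $E(s')\le\varepsilon_0+\theta X(s)/20$. Applying (7) at $s'$ gives
$$X(s+t_1)\le\frac{X(s)}2+\frac{8\varepsilon_0}\theta,\qquad E(t)\le\varepsilon_0+\frac{\theta X(s)}{17}.$$
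Let $N=\lfloor t/t_1\rfloor$. The first inequality yields $\theta X(it_1)\le9\cdot2^{-i}E(0)+16\varepsilon_0$ for $i\le N$. If $N\ge1$, the second inequality at $s=(N-1)t_1$ gives $E(t)\le2^{1-N}E(0)+2\varepsilon_0$. We have already shown this for $N=0$, and the theorem follows. ∎

We now specialize to the dual problem with smooth losses. For problem (2) with $\varepsilon_0=0$, read $1/m$ in place of $\kappa/K$. Let $C_0=4\cdot10^5/\theta$. Let $\mathcal T$ be the time after which $E\le\varepsilon E(0)$, where $\varepsilon\le\frac12$. The $O(\cdot)$ notation treats $\theta$ as fixed.

**Theorem 2.** Consider an $R$-bursty schedule, and let $\tau=\max_k\tau_k$. If all workers use
$$\sigma'\ge C_0\sqrt R\,\min\{K,\ \sigma_0\log^2(2T)\},$$
then $\mathcal T=O\big(\tau(1+\sigma'\kappa/K)\log\frac1\varepsilon\big)$. If instead worker $k$ uses $\sigma'_k=C_0\sqrt R\sum_j\tau_j/\tau_k$, then
$$\mathcal T=O\Big(\Big(\tau+\kappa\sqrt R\cdot\frac1K\sum_k\tau_k\Big)\log\frac1\varepsilon\Big).$$

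*Proof.* Take $\nu_k=1/(\sigma'_k\tau_k)$, so that Assumption 4(i) holds. Consecutive jobs of total duration $\ell$ number at most $R(1+\ell/\tau_k)$, which gives (ii). We have $\Gamma_1=2\sum_k1/\sigma'_k$. For a common $\sigma'$ we also have $\Gamma_2\le2\sigma_0/\sigma'$. So both choices satisfy (5). Apply Theorem 1 with $t_*=\max_k\tau_k(1+\sigma_k'\kappa/K)$. ∎

**Remark 1.** If time is measured in rounds, every ACPD schedule is $T$-bursty. Theorem 2 then gives $O((1+\kappa\sqrt T)\log\frac1\varepsilon)$ outer iterations with no assumption on arrivals. The parameter $s$ in [1, Theorem 1] is real and positive only if $\gamma\le1/(8\kappa(T-1))$. The bound there is therefore at least $8\kappa(T-1)(K/B)\log\frac1\varepsilon$.

**Theorem 3.** Suppose all response times are at most $\tau$, and let $\bar\tau\le\tau$. Suppose that, at every time, the $K$ jobs in flight have total duration at most $K\bar\tau$, and so do their predecessors. Use the elapsed-time rule with
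$$\Lambda=C_0\min\{K\bar\tau,\ \sigma_0\tau\log^2(2T)\}.$$
Then, whatever the burstiness of the schedule,
$$\mathcal T=O\Big(\Big(\tau+\kappa\min\Big\{\bar\tau,\ \frac{\sigma_0\tau}K\log^2(2T)\Big\}\Big)\log\frac1\varepsilon\Big).$$

*Proof.* Since $h_{u^+}=\ell_u/\Lambda$, Assumption 4 holds with $\nu_k=1/\Lambda$ and $R=1$. Counting also the steps of first jobs, $\Gamma_1\le3K\bar\tau/\Lambda$. Since $c_u\le2\tau/\Lambda$, we have $\Gamma_2\le2\sigma_0\tau/\Lambda$. Thus (5) holds, and $t_*\le\tau+\Lambda\kappa/K$. ∎

The identity of the stragglers may change arbitrarily over time. The choice $\bar\tau=\tau$ is always valid, so the bound is within a factor $O(\log^2(2T))$ of (1) on every schedule.

**Remark 2.** These bounds also control the duality gap. Optimality of $\alpha^*$ gives $\frac\lambda2|w(\alpha)-w^*|^2=V(\alpha,\alpha^*)\le E$. Since $P$ is $(\lambda+1/\mu)$-smooth, $P(w(\alpha))-D(\alpha)\le(2+\kappa)E$.

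## V. A Matching Lower Bound for Ridge Regression

We now allow the aggregation weight $\gamma$ of [1], so that a job applies $\gamma\Delta_u$. Local subproblems are solved exactly. The instances have $\phi_i(z)=\frac12(z-y_i)^2$, $|x_i|\le1$, $|y_i|\le1$ and one sample per worker.

**Theorem 4.** Let $R\ge4$ and $300B\le J\le K$ be integers, and let $\kappa\ge K$. There are a period $T$ and an $R$-bursty schedule of the ACPD server with the following property. For $\gamma\in(0,1]$ and $\sigma'\ge\gamma B$, put $\bar\sigma=(\sigma'+K/\kappa)/\gamma$.

(a) If $\bar\sigma\le10^{-7}J\min\{\sqrt R,\ J/B\}$, then ACPD diverges on an instance with $\sigma_0\le J$.

(b) For every $\bar\sigma$, there is an instance with $\sigma_0\le J$ on which reducing $E$ by a factor $\varepsilon$ takes at least $\frac{\bar\sigma\kappa}{4K}\ln\frac1\varepsilon$ outer iterations.

Take $J=K$ and $R\le(K/B)^2$. Then the safe value of $\sigma'$ at $\gamma=1$ is $\Theta(K\sqrt R)$. The best worst-case time over all these fixed parameters is $\Theta(\tau\kappa\sqrt R\log\frac1\varepsilon)$, and Theorem 3 improves on it by a factor of order $\sqrt R$. For smaller $J$ and $R\le(J/B)^2$, the data-dependent bound in Theorem 2 is sharp up to $\log^2(2T)$.

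In the construction, short bursts by a few workers reverse the sign of the error while barely shrinking it. The stragglers' updates then arrive pointing the wrong way.

*Proof.* **Schedule.** Form $Q=\lfloor J/(300B)\rfloor$ groups of $B$ workers, numbered $0,\dots,Q-1$. Call $S=J-QB$ further workers stragglers. Any remaining workers have zero features and labels, so $\sigma_0\le J$.

In each outer iteration, the groups take turns reporting for $R-1$ consecutive rounds, and then all workers report. Thus $T=Q(R-1)+1$. With one round per unit time, the schedule is $R$-bursty with $\tau_k=T$.

Let $a=\kappa/K\ge1$. Solving (3) shows that a worker $k$ with a unit feature vector applies the update

$$-\frac1{\bar\sigma}\big[(A^TA+I/a)(\alpha-\alpha^*)\big]_k,\tag{9}$$

evaluated at the model it read. We start from $\alpha=0$. Since $y=(I+aA^TA)\alpha^*$, the labels can give the initial error any direction, and they can be scaled to satisfy $|y_i|\le1$.

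**Part (b).** Give two stragglers the same unit feature vector and labels $\pm1$. Set all other data to zero. Each outer iteration multiplies the error by $1-1/(a\bar\sigma)$. Since $a\bar\sigma\ge2$, it multiplies $E$ by at least $e^{-4/(a\bar\sigma)}$. This proves (b).

**Parameters for (a).** Let $\delta=S/(16\bar\sigma)$. If $\delta\ge\frac18$, give all stragglers the same unit feature vector and label $1$, and set all other data to zero. The error is multiplied by $1-(S+1/a)/\bar\sigma<-1$ in each outer iteration. So assume $\delta<\frac18$. Put
$$b=\frac1{aB}\le1,\qquad\omega=\frac{B(1+b)}{\bar\sigma}\le1,\qquad\chi=1-(1-\omega)^{R-2}.$$
We have $Q\ge J/(600B)$, $\chi\ge\frac14\min\{1,RB/\bar\sigma\}$, $\delta\ge J/(32\bar\sigma)$ and $S\ge299QB$. Hence

$$Q\chi\delta\ge\frac1{76800}\min\Big\{\frac{J^2}{B\bar\sigma},\frac{RJ^2}{\bar\sigma^2}\Big\}\ge80,\qquad3Q\omega\le\frac{6QB}{\bar\sigma}\le\frac\delta3.\tag{10}$$

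**An almost lossless half turn.** Let $\varphi=\pi/Q$. Define the $Q\times Q$ matrices
$$M_{jl}=\tfrac12\cos((j-l)\varphi)+\tfrac12\mathbf 1_{j=l},\qquad H=M+bI.$$
From now on, norms and inner products are those of $H$. Let $\Pi_j$ be the orthogonal projection onto the $j$-th coordinate axis, and let
$$W=(I-\chi\Pi_{Q-1})\cdots(I-\chi\Pi_0).$$
Then $\|W\|\le1$. The $j$-th factor subtracts $\chi(H\xi)_j/(1+b)$ from $\xi_j$.

For $0<r\le1$, start from $\xi_l=r^l/(1+r^Q)$. Suppose $r^l$ has been subtracted from coordinate $l$ for every $l<j$. Summing a geometric series gives $(H\xi)_j=r^jY(r)$, where
$$Y(r)=\frac12\operatorname{Re}\frac1{1-re^{\mathrm i\varphi}}+\frac{1/2+b}{1+r^Q}.$$
If $\chi Y(r)=1+b$, then the $j$-th factor subtracts exactly $r^j$. By induction, the starting vector is then an eigenvector of $W$ with eigenvalue $-r^Q$.

We have $\chi Y(1)=\chi(1+b)/2<1+b$. Let $\epsilon=8\varphi^2/\chi$. By (10), $Q\chi\ge640$, so $\epsilon\le\varphi<1$. Therefore
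$$\chi Y(1-\epsilon)\ge\frac\chi2\cdot\frac\epsilon{\epsilon^2+\varphi^2}\ge2\ge1+b.$$
A solution $r\in[1-\epsilon,1)$ thus exists, and $1-r^Q\le8\pi^2/(Q\chi)\le\delta$. We obtain a unit vector $v$ with

$$Wv=-\beta v,\qquad1-\delta\le\beta<1.\tag{11}$$

**Data.** Let $q=Hv$. Since $M\succeq I/2$, we have $H\preceq3M$ and $q^TM^{-1}q\le3$. So
$$\begin{pmatrix}M&q/2\\q^T/2&1\end{pmatrix}$$
is the Gram matrix of $Q+1$ unit vectors. Give vector $j$ to every member of group $j$, and give the last vector to all stragglers.

We consider errors that are constant within each group and among the stragglers. The updates preserve this property. Let $\xi_j$ be the total error of group $j$, let $\zeta$ be the total error of the stragglers, and put $\tilde\xi=\xi+\zeta v/2$. By (9), a report of group $j$ adds $-\omega\Pi_j\tilde\xi$ to $\tilde\xi$. A report of the stragglers adds to $\zeta$ the amount
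$$\Delta\zeta=-16\delta\big(\tfrac12\langle v,\tilde\xi\rangle+b'\zeta\big),\qquad b'=\tfrac34+\tfrac1{aS}.$$
Both expressions are evaluated at the model that was read.

In an outer iteration, group $j$ applies one stale update at the start of its turn, then $R-2$ fresh updates, and one more update in the final round. The fresh updates compose to $I-\chi\Pi_j$. If initially $\|\tilde\xi\|=1$, its norm stays below $1+Q\omega\le2$ during the turns. The other two updates therefore have norms at most $\omega$ and $2\omega$. So the groups together apply a linear map $\widetilde W$ with $\|\widetilde W-W\|\le3Q\omega\le\delta/3$. One outer iteration is the linear map

$$(\tilde\xi,\zeta)\mapsto\big(\widetilde W\tilde\xi+\tfrac12\Delta\zeta\,v,\ \zeta+\Delta\zeta\big).\tag{12}$$

**Instability.** For $z\ge1+\delta$ we have $\|(z+\widetilde W)^{-1}\|\le3/(2\delta)$. Define
$$\Psi(z)=4\delta\,\langle v,(z+\widetilde W)^{-1}v\rangle+\frac{16\delta b'}{z+1}.$$
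If $\Psi(z)=1$, then $\big(-\frac12(z+\widetilde W)^{-1}v,\ -\frac1{z+1}\big)$ has $\Delta\zeta=1$ and is an eigenvector of (12) with eigenvalue $-z$. By (11),
$$(z+\widetilde W)^{-1}v=\frac{v-(z+\widetilde W)^{-1}(\widetilde W-W)v}{z-\beta}.$$
At $z=1+\delta$, the inner product of this vector with $v$ is at least $\frac{1/2}{2\delta}$. Hence $\Psi(1+\delta)>1$. Since $\Psi$ is continuous and tends to $0$, the map (12) has a real eigenvalue below $-1$. Choose the labels so that the initial error is a corresponding eigenvector. Then $E$ grows geometrically. ∎

## VI. Conclusion

On convex problems, unequal but steady worker speeds do not force a delay-dependent step size. The cost of asynchrony comes from variation in each worker's own reporting rate. For fixed parameters, the worst-case cost is a factor $\Theta(\sqrt R)$ when $R\le(K/B)^2$, and steps proportional to elapsed time remove it.

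Our constants are not optimized, and we report no experiments. We have not determined whether $\log^2(2T)$ can be replaced by a power of $\log K$, nor the sharp threshold for larger $R$ or for sparsified messages.

## References

[1] Z. Huo and H. Huang. Straggler-agnostic and communication-efficient distributed primal-dual algorithm for high-dimensional data mining. arXiv:1910.04235, 2019.

[2] M. Jaggi et al. Communication-efficient distributed dual coordinate ascent. NeurIPS, 2014.

[3] C. Ma, V. Smith, M. Jaggi, M. I. Jordan, P. Richtárik and M. Takáč. Adding vs. averaging in distributed primal-dual optimization. ICML, 2015.

[4] D. P. Bertsekas and J. N. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice Hall, 1989.

[5] T. Sun, R. Hannah and W. Yin. Asynchronous coordinate descent under more realistic assumptions. arXiv:1705.08494, 2017.

[6] X. Wu, S. Magnússon, H. R. Feyzmahdavian and M. Johansson. Delay-adaptive step-sizes for asynchronous learning. arXiv:2202.08550, 2022.

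[7] K. Mishchenko, F. Iutzeler, J. Malick and M.-R. Amini. A delay-tolerant proximal-gradient algorithm for distributed learning. ICML, 2018.

[8] X. Wu, C. Liu, S. Magnússon and M. Johansson. Delay-agnostic asynchronous coordinate update algorithm. arXiv:2305.08535, 2023.

[9] K. Mishchenko, F. Bach, M. Even and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. NeurIPS, 2022.

[10] A. Koloskova, S. U. Stich and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. NeurIPS, 2022.

[11] Delay-independent constant stepsizes suffice for pure asynchronous SGD. arXiv:2612.47628.

[12] Y. Fraboni, R. Vidal, L. Kameni and M. Lorenzi. A general theory for federated optimization with asynchronous and heterogeneous clients updates. JMLR 24, 2023.

[13] A. Mahran, A. Maranjyan and P. Richtárik. Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434, 2026.

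[14] M. Sakai. Strong convergence of infinite products of orthogonal projections in Hilbert space. Applicable Analysis 59, 1995.

[15] P. Oswald. On the convergence rate of SOR: A worst case estimate. Computing 52, 1994.

[16] E. Kopecká and V. Müller. A product of three projections. Studia Mathematica 223, 2014.

## Appendix

**Lemma 4.** (a) For all $x,y$ and all times $s\le t$,

$$d_k(x,y)^2\le2V(x,y),\qquad\sum_kc_k(s)\,d_k(x,y)^2\le2\Gamma_2V(x,y).\tag{13}$$

(b) Let job $u$ of worker $k$ start from the block value $\xi$, and let $d=d_k(\alpha(r),\alpha(a_u))$. For all $\zeta$ and all $\eta\ge h_u$,

$$\mathcal L_{k,r}(\xi)-\mathcal L_{k,r}(\zeta)\le\frac\eta{h_u}\Big(e_u+\frac{h_ud^2}2\Big)+\frac{\|\zeta-\xi\|^2}\eta,\tag{14}$$

$$|\mathcal L_{k,r}(\xi)-\mathcal L_{k,r}(\xi+\Delta_u)|\le p_u+\frac{h_ud^2}2.\tag{15}$$

*Proof.* (a) Convexity gives
$$0\le V(x-\delta,y)=V(x,y)-\langle\nabla f(x)-\nabla f(y),\delta\rangle+V(x-\delta,x).$$
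Bound the last term by the single-block inequality of Assumption 1 or by (4), and optimize over $\delta$. This also shows that gradient differences vanish on vectors of seminorm zero. Hence $|\langle\nabla_kf(x)-\nabla_kf(y),\delta\rangle|\le d_k(x,y)\|\delta\|$ for every $\delta$.

(b) Let $L(\delta)=\mathcal L_{k,a_u}(\xi+\delta)-\mathcal L_{k,a_u}(\xi)$ and $s=h_u/\eta\le1$. By convexity and the definition of $e_u$,
$$sL(\delta)\ge L(s\delta)\ge-e_u-\frac{s^2\|\delta\|^2}{2h_u}.$$
Thus $-L(\delta)\le\eta e_u/h_u+\|\delta\|^2/(2\eta)$. Replacing time $a_u$ by $r$ costs at most $d\|\delta\|\le\eta d^2/2+\|\delta\|^2/(2\eta)$, which proves (14).

One direction of (15) is (14) with $\eta=h_u$. The other follows from $L(\Delta_u)\le0$ and the same bound on $d\|\Delta_u\|$. ∎

**Proof of Lemma 1.** (a) Let $r$ be a time just before the round, so $y=\alpha(r)$. By (6), $F(y')-F(y)$ equals $V(y',y)$ plus the changes of the local models $\mathcal L_{k,r}$. The lower bound follows from $V\ge0$ and (15).

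By Assumption 3, the change caused by job $u$ is at most
$$-\theta e_u-\frac{\|\Delta_u\|^2}{2h_u}+d\|\Delta_u\|,\qquad\text{where }h_ud^2\le z_u .$$
We have $d\|\Delta_u\|\le2z_u+\|\Delta_u\|^2/(8h_u)$. Since $\Gamma_2\le\frac14$, inequality (4) gives $V(y',y)\le\sum_{u\in\Phi}\|\Delta_u\|^2/(8h_u)$. For the closing rounds, use (4) at time $t$. Adding these bounds proves the upper bound.

(b) Apply (15) to $u$ and (14) to $u^+$. In both cases $d\le o_u$. Add the two inequalities and use $\eta/h_{u^+}\ge1$. ∎

**Proof of Lemma 2.** Write $G=G(a,b)$ and $\ell=b-a$. Fix $r\in[a,b)$. Let $U(r)$ be the maximum in the lemma, attained at $y=\alpha(s)$. We bound the right side of (6). Lemma 1(a) gives $|F(y)-F(\alpha(r))|\le2G$.

A worker that finishes no job in $(a,b]$ contributes zero to the sum in (6). For any other worker $k$, list its jobs as $v_0,\dots,v_N$, where $v_0$ is in flight at $a$ and $v_N$ is in flight at $b$. Then $N\ge1$. Put $G_k=\sum_{i=0}^Ng_{v_i}$, so that $\sum_kG_k=G$. Let $\xi_i$ be the block value before $v_i$ is applied, and let $\xi_{N+1}$ be the value after $v_N$ is applied. Then $y_k\in\{\xi_0,\dots,\xi_N\}$.

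The steps of $v_0$ and $v_1$ are not controlled by $\ell$, so we treat these two jobs separately. Set $\zeta=\xi_2$ if $y_k\in\{\xi_0,\xi_1\}$, and set $\zeta=y_k$ otherwise. For $i=0,1$,
$$d_k(\alpha(r),\alpha(a_{v_i}))\le d_k(\alpha(r),\alpha(a))+o_{v_0}.$$
Hence (15) gives

$$|\mathcal L_{k,r}(\zeta)-\mathcal L_{k,r}(y_k)|\le g_{v_0}+c_k(a)\,d_k(\alpha(a),\alpha(r))^2.\tag{16}$$

By (13), the sum of (16) over the workers is at most $G+2\Gamma_2U(r)\le G+U(r)/8$.

Let $v\in\{v_0,\dots,v_N\}$ be the job in flight at $r$. Up to sign, $\zeta-\alpha_k(r)-\Delta_v$ is a sum of distinct updates among those of $v_2,\dots,v_N$, together with that of $v_1=v^+$ if $v=v_0$. The jobs $v_1,\dots,v_{N-1}$ have total duration at most $\ell$. By Assumption 4(ii), the steps of the updates in this sum total at most $2R(h_{v^+}+\nu_k\ell)$. Cauchy–Schwarz gives
$$\|\zeta-\alpha_k(r)-\Delta_v\|^2\le2R(h_{v^+}+\nu_k\ell)\,G_k .$$
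Lemma 1(b) with $\eta=\sqrt R\,(h_{v^+}+\nu_k\ell)$ now yields

$$\mathcal L_{k,r}(\alpha_k(r))-\mathcal L_{k,r}(\zeta)\le\sqrt R\Big(1+\frac{\nu_k\ell}{h_{v^+}}\Big)g_v+2\sqrt R\,G_k.\tag{17}$$

Choose $r$ uniformly in $[a,b)$. A given job $v$ is in flight with probability at most $\ell_v/\ell$. By Assumption 4(i), this is at most $h_{v^+}/(\nu_k\ell)$. The right side of (17) therefore has mean at most $4\sqrt R\,G_k$. Collecting terms,
$$\tfrac78\,\mathbb E\,U(r)\le3G+4\sqrt R\,G\le7\sqrt R\,G .$$
So some $r$ has $U(r)\le8\sqrt R\,G$. ∎

**Proof of Lemma 3.** Write $X=X(s-t_*)$. Consider the jobs with $b_u>s$ and $a_u\le t$. Call $[a_u,\min\{b_u,t\}]$ the *window* of $u$. Let $\hat o_u$ be the $d_k$-diameter of the iterates in this window, and put $\hat Z=\sum_uc_u\hat o_u^2$. All windows begin after $s-t_*$, so all the $g_v$ used below sum to at most $X$. We bound $\hat Z$ in two ways.

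*First bound.* Lemma 2, the triangle inequality and (13) give
$$\hat o_u^2\le64\sqrt R\,G(a_u,\min\{b_u,t\}).$$
A job $v$ has two endpoints. The jobs $u$ for which $(a_u,b_u]$ contains a given endpoint are all in flight just before it, so their weights $c_u$ sum to at most $\Gamma_1$. Hence $\hat Z\le128\sqrt R\,\Gamma_1X$.

*Second bound, for $T<\infty$.* Regard time $0$ as round $0$. Call the time interval from round $i2^j$ to round $(i+1)2^j$ *dyadic of level $j$*. At most $\log(2T)$ levels fit inside a window. Any interval between two rounds in a window is a union of nonoverlapping dyadic intervals, with at most two from each level. Cauchy–Schwarz gives
$$\hat o_u^2\le2\log(2T)\sum_{[a,b]}d_k(\alpha(a),\alpha(b))^2,$$
where the sum runs over the dyadic intervals inside the window of $u$.

The jobs whose windows contain a given dyadic interval $[a,b]$ are all in flight at $a$. By Lemma 2, the triangle inequality through $\alpha(r)$, and (13),
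$$\sum_kc_k(a)\,d_k(\alpha(a),\alpha(b))^2\le64\sqrt R\,\Gamma_2\,G(a,b).$$
At each level, the numbers $G(a,b)$ sum to at most $2X$. Hence $\hat Z\le256\sqrt R\,\Gamma_2\log^2(2T)\,X$.

Together, the two bounds give $\hat Z\le128\sqrt R\,\Gamma X$.

It remains to account for the first closing round, which produces an iterate $\alpha'$. A job in flight at $t$ has $o_u\le\hat o_u+d_k(\alpha',\alpha(t))$, and a job finished by time $t$ has $o_u=\hat o_u$. By (13) and (4),
$$\sum_kc_k(t)\,d_k(\alpha',\alpha(t))^2\le\Gamma_2^2\sum_{u\text{ in flight at }t}p_u\le\tfrac12\Gamma^2X .$$
Therefore $Z(s)\le2\hat Z+\Gamma^2X\le257\sqrt R\,\Gamma X$. By (5), this is at most $\theta X/340$. ∎
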